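\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\tp}{^\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dg}{\mathrm{d}}
\newcommand{\od}{\mathrm{o}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Exact Quadratic Penalty Function for Moment Polytopes:\\
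Polynomial-Time Membership for Separated Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The membership problem for moment polytopes includes linear programming and the pure-state quantum marginal problem. The known general algorithms take time polynomial in the reciprocal of the accuracy, which is exponential when an exact answer is required. We consider the moment polytope of a representation given by rational matrices in an orthonormal weight basis. We decide membership exactly and deterministically, in time polynomial in the input length and in $1/\gamma$, where $\gamma$ is the smallest spectral gap of the target. The target may lie on the boundary of the polytope or arbitrarily close to it. In particular, one can decide in polynomial time whether three spectra with inverse-polynomial gaps are the marginal spectra of a pure state. The method adapts the trace-penalty function of the symplectic eigenvalue problem. We weight the penalty so that its smoothness does not depend on the size of the trace term, and prove that approximate second-order stationary points in a controlled region yield exactly valid inequalities for the polytope. Polynomial time is not obtained for repeated or exponentially close eigenvalues.
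\end{abstract}

\section{Introduction}
Let $\g$ be a linear space of real $m\times m$ matrices, $m\ge2$, and let $\h$ be the set of diagonal matrices in $\g$. We make the following assumption throughout.

\begin{assumption}\label{ass}
The space $\g$ is given by a basis of rational matrices, contains $I$, and is closed under transposition and under the commutator $[A,B]=AB-BA$. Every matrix in $\g$ that commutes with all of $\h$ is diagonal.
\end{assumption}

These data describe a representation of a compact connected group $K$ in an orthonormal basis of weight vectors. The group is generated by the exponentials of the skew-Hermitian matrices in $\g+i\g$. For the inner product $\inner{A,B}=\tr(A^*B)$ there is an orthogonal decomposition
\begin{equation}\label{eq:roots}
\g=\h\oplus\bigoplus_\alpha\g_\alpha,\qquad
\g_\alpha=\{E\in\g:\ [H,E]=\alpha(H)E\ \text{ for all }H\in\h\}.
\end{equation}
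The sum runs over the \emph{roots}, the nonzero linear functionals $\alpha$ on $\h$ with $\g_\alpha\neq\{0\}$. We fix an element of $\h$ at which no root vanishes, and write $\alpha>0$ if $\alpha$ is positive there.

Let $\Pi$ be the orthogonal projection onto $\g+i\g$. The \emph{moment map} and the \emph{moment polytope} are
\[
\mu(x)=\Pi(xx^*),\qquad
\Delta=\{\mu(x):x\in\C^m,\ \|x\|_2=1\}\cap\{H\in\h:\ \alpha(H)\ge0\ \text{for all }\alpha>0\}.
\]
The set $\Delta$ is a convex polytope \cite{GS,Ness}. The \emph{membership problem} asks whether a given target $N\in\h$ with $\tr N=1$ belongs to $\Delta$. We call $N$ \emph{$\gamma$-separated} if $\alpha(N)\ge\gamma$ for all $\alpha>0$.

Two examples show the range of the problem. If $\g=\h$, there are no roots, and membership is a linear feasibility problem in the variables $|x_a|^2$. If $x$ is a tensor and $K$ changes the basis in each mode, then $\mu(x)$ records the Gram matrices of the unfoldings of $x$. Membership is then the pure-state quantum marginal problem \cite{Klyachko,CHM}, and the numbers $\alpha(N)$ are, up to scaling, the differences between the prescribed eigenvalues.

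The facets of $\Delta$ were described by Ressayre \cite{Ressayre} and by Vergne and Walter \cite{VW}. Building on this work, B\"urgisser, Christandl, Mulmuley and Walter \cite{BCMW} placed the membership problem in $\mathrm{NP}\cap\mathrm{coNP}$. Polynomial-time algorithms are known for families with additional structure, such as Horn's problem, which has a linear programming formulation of polynomial size \cite{KT}. For tensors and general representations, the randomized scaling algorithms of \cite{BFG18,BFG19} distinguish $N\in\Delta$ from $\dist(N,\Delta)\ge\sigma$ in time polynomial in $1/\sigma$. An exact decision needs an exponentially small $\sigma$. Franks and Reichenbach \cite{FR} showed that the parameters governing the known geodesic methods are exponentially bad already for tensors of order three. More recently, \cite{DSW} developed a mirror descent method for convex optimization over moment polytopes. To our knowledge, no exact polynomial-time algorithm was known for tensors of order three, even for separated spectra.

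\subsection{Solving moment map equations through penalization}
Wang, Xiao and Liu \cite{WXL}, following the treatment of symmetric eigenvalue problems in \cite{WYLZ}, compute symplectic eigenvalues by minimizing
\begin{equation}\label{eq:tpm}
\tfrac12\inner{X,AX}+\tfrac\beta4\|X\tp J_nX-J_p\|_F^2,\qquad
J_k=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix}.
\end{equation}
For a sufficiently large finite $\beta$, a second-order stationary point is infeasible but spans an optimal subspace. A Rayleigh--Ritz step then extracts the exact solution.

The constraint in \eqref{eq:tpm} is a moment map equation. Indeed, if $X_1,X_2$ are the upper and lower halves of $X$ and $x=X_1+iX_2$, then $X\tp J_nX=\operatorname{Im}(x^*x)$, which is the moment map of $\mathrm{SO}(2p)$ acting on the right. It is therefore natural to ask whether a finite quadratic penalty also gives exact information on
\begin{equation}\label{cop}\tag{COP}
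\min_{x\in\C^m}\ x^*Ax\qquad\text{s.t.}\quad \mu(x)=N,
\end{equation}
where $A$ commutes with $\g$, and in particular on its feasibility.

There are two difficulties. The analysis of \eqref{eq:tpm} lists the stationary points by means of Williamson's normal form, and tensors have no comparable normal form. Moreover, a trace term must have size about $2^b$ to detect a violation of size $2^{-b}$ at unit accuracy. The resulting function is exponentially ill-conditioned in the Euclidean norm.

\subsection{Contributions}
For $Z=\Diag(z)\in\h$ and $C(x):=\mu(x)-N$, we consider the weighted penalty problem
\begin{equation}\label{wpm}\tag{WPM}
\min_{x\in\R^m}\ f_Z(x):=\inner{Z,C(x)}+\frac\beta2\sum_{a,b}\bigl(1+|z_a-z_b|\bigr)\,C(x)_{ab}^2 .
\end{equation}
The first term is $x\tp Zx$ up to a constant. Although $\Delta$ is defined by complex vectors, it suffices to compute with real ones. Our main result is the following.

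\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $\gamma\in(0,1]$ be rational. The following problems can be solved deterministically, with a number of bit operations polynomial in the input length and in $1/\gamma$.
\begin{enumerate}
\item[(i)] Given a rational $\gamma$-separated $N\in\h$ with $\tr N=1$, decide whether $N\in\Delta$. If not, find a rational linear inequality that holds on $\Delta$ and fails at $N$.
\item[(ii)] Minimize exactly a rational linear function over the $\gamma$-separated points of $\Delta$ that satisfy given rational linear inequalities, or report that there are no such points.
\end{enumerate}
\end{theorem}

The weights in \eqref{wpm} balance two requirements. They are small enough that $f_Z$ is uniformly smooth in a suitable diagonal norm, however large $Z$ is. They are also large enough that diagonalizing $\mu(x)$ changes $\inner{Z,\mu(x)}$ by at most a constant when the penalty is bounded. We can thus double $Z$ repeatedly, at polynomial cost per doubling and with a fixed $\beta$. If the descent method stalls above a fixed level, its stationary point proves that $N\notin\Delta$. Otherwise we obtain a cutting plane in the space of matrices $Z$.

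The rank condition that certifies our inequalities comes from \cite{Ressayre,VW}. Its relation to the Hessian at an exact critical point is also known \cite{Kirwan,VW}. Weighted matrix algebras, the diagonalization iteration of Section~\ref{sec:rr}, and the ellipsoid method \cite{GLS} are classical tools. What is new is the function \eqref{wpm}, the estimates that are uniform in $Z$, and the resulting complexity bound.

\subsection{Organization}
Section~\ref{sec:exact} analyzes the penalty function. Section~\ref{sec:alg} gives the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:app} contains applications, and Section~\ref{sec:con} states what remains open.

\section{Exactness of the Weighted Penalty Function}\label{sec:exact}
We first show that approximate second-order stationary points yield valid inequalities for $\Delta$. We then show that nearly feasible points yield points of the cone $\widehat\Delta:=\R_+\Delta$.

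\subsection{Preliminaries and Notations}
For $H\in\g$, let $H_\dg\in\h$ and $H_\alpha\in\g_\alpha$ be its components in \eqref{eq:roots}, and put $H_\od=\sum_\alpha H_\alpha$. If $E\in\g_\alpha$ and $E_{ab}\ne0$, then
\begin{equation}\label{eq:entry}
\alpha(H)=H_{aa}-H_{bb}\qquad\text{for all }H\in\h .
\end{equation}
Hence $H_\dg$ and $H_\od$ are the diagonal and off-diagonal parts of $H$. Also $\g_\alpha\tp=\g_{-\alpha}$. The projection $\Pi$ commutes with transposition. It commutes with $\ad_E=[E,\cdot\,]$ for $E\in\g$, because both $\ad_E$ and its adjoint $\ad_{E\tp}$ preserve $\g$. The projection and the decomposition \eqref{eq:roots} are rational and computable in polynomial time.

Let $\n_-=\bigoplus_{\alpha<0}\g_\alpha$. The \emph{weights} are $w_a=\Pi(e_ae_a\tp)\in\h$. They satisfy $\inner{H,w_a}=H_{aa}$ for $H\in\h$, and in particular $\tr w_a=1$. We use the following description of $\Delta$.

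\begin{theorem}[{\cite{GS,Ness}; see also \cite[Theorem 3.7]{Sjamaar}}]\label{thm:mumford}
The set $\Delta$ is a convex polytope. It is the closure of the set of points $\chi/k$, with $\chi\in\h$ and $k\ge1$, for which there is a nonzero homogeneous polynomial $p$ of degree $k$ on $\C^m$ such that
\[
p(e^Ex)=p(x)\quad(E\in\n_-),\qquad p(e^Hx)=e^{\inner{\chi,H}}p(x)\quad(H\in\h).
\]
\end{theorem}

For $U\subset\{1,\dots,m\}$, let $\R^U$ be the space of real vectors supported on $U$. We call $U$ \emph{spanning} if
\begin{equation}\label{eq:span}
\R^U+\n_-\bar x=\R^m\qquad\text{for some }\bar x\in\R^U .
\end{equation}
The next lemma is the sufficiency argument of \cite{Ressayre,VW}, in the form that we need.

\begin{lemma}\label{lem:span}
If $U$ is spanning, then $\Delta\subset\conv\{w_a:a\in U\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:span}, the map $(E,u)\mapsto e^Eu$ from $\n_-\times\R^U$ to $\R^m$ has a surjective derivative at $(0,\bar x)$. Its image thus contains an open subset of $\R^m$. A polynomial $p$ as in Theorem~\ref{thm:mumford} cannot vanish on this set. By invariance, it does not vanish identically on $\R^U$, so it contains a monomial $\prod_{a\in U}x_a^{k_a}$. Comparing the action of $e^H$ on this monomial gives $\chi=\sum_{a\in U}k_aw_a$, where $\sum_{a\in U}k_a=k$. Taking the closure completes the proof.
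\end{proof}

A \emph{certificate} for $N$ is a matrix $S=\Diag(s)\in\h$ such that
\[
U=\{a:s_a\ge-\tfrac12\}\ \text{ is spanning}\qquad\text{and}\qquad\inner{S,N}<-\tfrac12 .
\]
The inequality $\inner{S,\cdot}\ge-\frac12$ then holds on $\conv\{w_a:a\in U\}\supset\Delta$ and fails at $N$.

If $\|N\|_F>1$, then $S=-N/(1+\|N\|_F^2)$ is a certificate, with $U=\{1,\dots,m\}$. We may also replace $\gamma$ by $1/\max\{m,\lceil1/\gamma\rceil\}$. Until Section~\ref{sec:cost} we therefore assume that
\[
N\text{ is $\gamma$-separated},\qquad \tr N=1,\qquad\|N\|_F\le1,\qquad 1/\gamma\text{ is an integer at least }m,
\]
and we fix
\begin{equation}\label{eq:param}
\beta=2^{16}\gamma^{-2},\qquad R=2^{14}\gamma^{-1}.
\end{equation}
We write $u\lesssim v$ if $u\le\gamma^{-c}v$ for an absolute constant $c$, and $O_\gamma(v)$ for a number whose absolute value is $\lesssim v$. These constants never depend on $Z$.

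Given $Z=\Diag(z)\in\h$, put $\omega_a=1+|z_a|$ and $\omega_{ab}=1+|z_a-z_b|$. For real vectors and matrices define
\[
\|x\|_Z^2=\sum_a\omega_ax_a^2,\qquad\|H\|_Z^2=\sum_{a,b}\omega_{ab}H_{ab}^2 .
\]
The dual norms $\|\cdot\|_*$ use the reciprocal weights. Let $(\W H)_{ab}=\omega_{ab}H_{ab}$. By \eqref{eq:entry}, $\W$ is the identity on $\h$ and is multiplication by $\omega_\alpha:=1+|\alpha(Z)|$ on $\g_\alpha$.

\begin{lemma}\label{lem:norm}
For all $A,B\in\R^{m\times m}$ and $x,y\in\R^m$ the following hold.
\begin{enumerate}
\item[(i)] $\|AB\|_Z\le\|A\|_Z\|B\|_Z$ and $\|AB\|_*\le\min\{\|A\|_Z\|B\|_*,\ \|A\|_*\|B\|_Z\}$. The same is true with $B$ replaced by a vector.
\item[(ii)] $\|\Pi(xy\tp)\|_Z\le\min\{\|x\|_Z\|y\|_Z,\ \|x\|_Z\|y\|_2+\|x\|_2\|y\|_Z\}$.
\item[(iii)] $\|Zx\|_*\le\|x\|_Z$ and $\|[Z,A]\|_*\le\|A\|_Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the triangle inequality, each of $\omega_{ab},\omega_{bc},\omega_{ac}$ is at most the product of the other two. The same holds for $\omega_{ab},\omega_b,\omega_a$. For instance,
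\[
\omega_{ac}^{1/2}|(AB)_{ac}|\le\sum_b\omega_{ab}^{1/2}|A_{ab}|\cdot\omega_{bc}^{1/2}|B_{bc}|,\qquad
\omega_{ac}^{-1/2}|(AB)_{ac}|\le\sum_b\omega_{ab}^{1/2}|A_{ab}|\cdot\omega_{bc}^{-1/2}|B_{bc}|.
\]
These inequalities, their analogues, and submultiplicativity of the Frobenius norm give (i). The self-adjoint operator $\W$ preserves $\g$, so it commutes with $\Pi$, and $\Pi$ is a contraction for $\|\cdot\|_Z$. Now (ii) follows from $\omega_{ab}\le\omega_a\omega_b$ and $\omega_{ab}\le\omega_a+\omega_b$. Finally, (iii) follows from $|z_a|\le\omega_a$ and $|z_a-z_b|\le\omega_{ab}$.
\end{proof}

Put $\ell_Z(x)=\inner{Z,C(x)}$, so that $f_Z(x)=\ell_Z(x)+\frac\beta2\|C(x)\|_Z^2$. With
\[
Y=Z+\beta\W C(x),\qquad\mu'(x)h=\Pi(xh\tp+hx\tp),
\]
the derivatives are
\begin{equation}\label{eq:deriv}
\nabla f_Z(x)=2Yx,\qquad\nabla^2f_Z(x)[h,h]=2h\tp Yh+\beta\|\mu'(x)h\|_Z^2 .
\end{equation}
For skew-symmetric $\Omega\in\g$ we also have
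\begin{equation}\label{eq:equiv}
\mu'(x)\Omega x=[\Omega,\mu(x)],\qquad\mu(e^\Omega x)=e^\Omega\mu(x)e^{-\Omega}.
\end{equation}

\subsection{Second-Order Stationary Points}
We say that $x$ is \emph{$\varepsilon$-stationary} if
\[
\|\nabla f_Z(x)\|_*\le\varepsilon\qquad\text{and}\qquad\nabla^2f_Z(x)[h,h]\ge-\varepsilon\|h\|_Z^2\quad\text{for all }h\in\R^m .
\]
We say that $x$ is \emph{admissible} if $\|x\|_Z\le2R$ and one of the following holds: $\|C(x)\|_Z\le\gamma/32$, or $Z=0$ and $\|C(x)\|_F\le1$. The second alternative is used to start the algorithm.

The next theorem draws an exact conclusion from approximate stationarity. The required accuracy does not depend on $Z$.

\begin{theorem}\label{thm:exact}
There is an absolute integer $c_0$ such that the following holds with $\varepsilon=\gamma^{c_0}$. Let $Z\in\h$, and let $x$ be admissible and $\varepsilon$-stationary. Put
\[
S=\Diag(s)=Z+\beta\,C(x)_\dg .
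\]
Then $U=\{a:s_a\ge-\frac12\}$ is spanning and $\inner{S,N}\le\frac14-f_Z(x)$. In particular, if $f_Z(x)>1$, then $S$ is a certificate and $N\notin\Delta$.
\end{theorem}

\begin{proof}
Write $C=C(x)$, $D=N+C_\dg$ and $P=\beta\W C_\od$. Then
\[
\mu(x)=D+C_\od,\qquad Y=S+P,\qquad\|P\|_*=\beta\|C_\od\|_Z .
\]
We use Lemma~\ref{lem:norm} throughout. The implicit constants do not depend on $\varepsilon\in(0,1]$, which is chosen at the end.

\emph{Step 1: the multiplier $Y$ is nearly diagonal.} For each root define
\begin{equation}\label{eq:d}
d_\alpha=\alpha(D)-\frac{\alpha(S)}{\beta\omega_\alpha}
=\alpha(N)+\Bigl(1-\frac1{\omega_\alpha}\Bigr)\alpha(C_\dg)-\frac{\alpha(Z)}{\beta\omega_\alpha}.
\end{equation}
Then $d_{-\alpha}=-d_\alpha$, and $d_\alpha\ge\gamma/2$ for $\alpha>0$. Indeed, $d_\alpha=\alpha(N)$ if $Z=0$, and otherwise $|d_\alpha-\alpha(N)|\le\gamma/16+1/\beta$. Expanding the commutator gives
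\[
[\mu(x),Y]=\sum_\alpha d_\alpha P_\alpha+[C_\od,P].
\]
The last term vanishes if $Z=0$, and otherwise has dual norm at most $\frac\gamma{16}\|P\|_*$. Hence $\|[\mu(x),Y]\|_*\ge\frac\gamma4\|P\|_*$.

On the other hand, for every skew-symmetric $\Omega\in\g$, \eqref{eq:equiv} gives
\[
\inner{[Y,\mu(x)],\Omega}=\inner{Y,[\Omega,\mu(x)]}=\nabla f_Z(x)\tp\Omega x\le2R\varepsilon\|\Omega\|_Z .
\]
Taking $\Omega=\W^{-1}[Y,\mu(x)]$ shows that $\|[\mu(x),Y]\|_*\le2R\varepsilon$. Since $Sx=\frac12\nabla f_Z(x)-Px$, we obtain
\begin{equation}\label{eq:small}
\|P\|_*\lesssim\varepsilon,\qquad\|C_\od\|_Z\lesssim\varepsilon,\qquad\|Sx\|_*\lesssim\varepsilon .
\end{equation}

\emph{Step 2: truncation.} We have $|s_a-z_a|\le\beta$. For $a\notin U$ we also have $|s_a|>\frac12$, so
\[
\omega_a\le1+\beta+|s_a|\le3\beta|s_a| .
\]
Let $\bar x$ be obtained from $x$ by setting the coordinates outside $U$ to zero. Then
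\begin{equation}\label{eq:trunc}
\|x-\bar x\|_Z\le3\beta\|Sx\|_*\lesssim\varepsilon,\qquad
v\tp Sv\le-\frac{\|v\|_Z^2}{3\beta}\quad\text{for all }v\perp\R^U .
\end{equation}

\emph{Step 3: the rank condition.} Suppose that $\R^U+\n_-\bar x\ne\R^m$. Choose $v$ orthogonal to this subspace in the Euclidean inner product, with $\|v\|_Z=1$. We construct from $v$ a direction of negative curvature.

Let $G=\Pi(v\bar x\tp)$ and $\Gamma=\mu'(\bar x)v=G+G\tp$. For $E\in\g$ we have $\inner{G,E}=v\tp E\bar x$. This vanishes for $E\in\h$ and for $E\in\n_-$. If it is nonzero for some $E\in\g_\alpha$, then $E_{ab}\neq0$ for some $a\notin U$ and $b\in U$, and so $\alpha(S)=s_a-s_b<0$. Thus $G_\alpha\ne0$ only if $\alpha>0$ and $\alpha(S)<0$. It follows that $\Gamma_\dg=0$, and that $\alpha(S)/d_\alpha<0$ whenever $\Gamma_\alpha\neq0$. Define
\[
\Omega=\sum_\alpha\frac{\Gamma_\alpha}{d_\alpha},\qquad
H=[S,\Omega]=\sum_\alpha\frac{\alpha(S)}{d_\alpha}\Gamma_\alpha,\qquad h=v+\Omega x .
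\]
Then $\Omega$ is skew-symmetric, $H$ is symmetric, and
\begin{equation}\label{eq:sign}
\inner{H,\Gamma}\le0 .
\end{equation}
The norms $\|\Gamma\|_Z$, $\|\Omega\|_Z$ and $\|h\|_Z$ are $\lesssim1$. Since $|\alpha(S)|\le(1+2\beta)\omega_\alpha$, also $\|H\|_*\lesssim1$.

Put $B=\mu'(x)h$, so that $\|B\|_Z\lesssim1$. By \eqref{eq:equiv} and \eqref{eq:d},
\[
B=\Gamma+[\Omega,D]+F=-\beta^{-1}\W^{-1}H+F,\qquad F=\mu'(x-\bar x)v+[\Omega,C_\od].
\]
By \eqref{eq:small} and \eqref{eq:trunc}, $\|F\|_Z\lesssim\varepsilon$. Therefore
\begin{equation}\label{eq:cancel}
\inner{H,B}+\beta\|B\|_Z^2=\beta\inner{\W F,B}=O_\gamma(\varepsilon).
\end{equation}
Next, $S\Omega x=Hx+\Omega Sx$ and $\|\Omega Sx\|_*\lesssim\varepsilon$. Hence
\begin{align*}
2h\tp Sh&=2v\tp Sv+2(v+h)\tp S\Omega x\\
&=2v\tp Sv+2v\tp Hx+2h\tp Hx+O_\gamma(\varepsilon)\\
&=2v\tp Sv+\inner{H,\Gamma}+\inner{H,B}+O_\gamma(\varepsilon),
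\end{align*}
where the last line replaces $x$ by $\bar x$ in $v\tp Hx$. Moreover, $h\tp Ph=O_\gamma(\varepsilon)$. Substituting in \eqref{eq:deriv} and using \eqref{eq:trunc}--\eqref{eq:cancel}, we find
\[
\nabla^2f_Z(x)[h,h]\le-\frac2{3\beta}+O_\gamma(\varepsilon).
\]
The left side is at least $-\varepsilon\|h\|_Z^2$, so $1\lesssim\varepsilon$. This is false for $\varepsilon=\gamma^{c_0}$ when $c_0$ is a sufficiently large absolute constant. Hence $U$ is spanning.

\emph{Step 4: the value at $N$.} Since $N$ is diagonal,
\[
\inner{S,N}=\inner{Y,\mu(x)}-\inner{Y,C}=\tfrac12x\tp\nabla f_Z(x)-\ell_Z(x)-\beta\|C\|_Z^2\le R\varepsilon-f_Z(x).
\]
We take $c_0$ so large that also $R\varepsilon\le\frac14$.
\end{proof}

From now on $\varepsilon=\gamma^{c_0}$.

\subsection{A Rayleigh--Ritz Procedure}\label{sec:rr}
In \cite{WXL}, a Rayleigh--Ritz step turns a point computed by the penalty method into spectral data. The corresponding step here diagonalizes $\mu(x)$. It is essential that this changes the trace term by a bounded amount, even for exponentially large $Z$.

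\begin{proposition}\label{prop:rr}
If $\|C(x)\|_Z\le\gamma/32$, there is a point $\Lambda=\mathrm{RR}(x)\in\widehat\Delta$ with
\[
\|\Lambda-N\|_F\le\gamma/16,\qquad|\inner{Z,\Lambda-N}-\ell_Z(x)|\le1 .
\]
For rational $x$ and $N$, it can be computed to accuracy $2^{-b}$ in time polynomial in $b$ and the length of the data.
\end{proposition}

\begin{proof}
Let $M=N+C\in\g$ be symmetric, put $r=\|C_\od\|_Z$, and suppose that
\begin{equation}\label{eq:rrinv}
\|C_\dg\|_F+r\le\gamma/16 .
\end{equation}
This holds for $M=\mu(x)$. Define the skew-symmetric matrix $\Omega=\sum_\alpha C_\alpha/\alpha(N)$ and the next iterate $M^+=e^\Omega Me^{-\Omega}$. Then
\[
[\Omega,N]=-C_\od,\qquad\|\Omega\|_Z\le r/\gamma\le1/16,\qquad\|[\Omega,C]\|_Z\le r/8 .
\]
Consequently $\|\ad_\Omega^jM\|_Z\le9r/8^j$ for $j\ge1$. The exponential series gives
\[
\|M^+-N-C_\dg\|_Z\le\frac r8+\sum_{j\ge2}\frac{9r}{8^jj!}\le\frac r4 .
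\]
So $r$ decreases by a factor of at least $4$, and \eqref{eq:rrinv} is preserved.

For symmetric $B$ we have $\inner{Z,[\Omega,B]}=\inner{[Z,\Omega],B}$. The matrix $[Z,\Omega]$ has zero diagonal, and its dual norm is at most $r/\gamma$ by Lemma~\ref{lem:norm}(iii). Hence
\[
|\inner{Z,M^+-M}|=\Bigl|\sum_{j\ge1}\frac1{j!}\inner{[Z,\Omega],\ad_\Omega^{j-1}M}\Bigr|
\le\frac r\gamma\Bigl(r+\sum_{j\ge2}\frac{9r}{8^{j-1}j!}\Bigr)\le\frac{2r^2}\gamma .
\]
Starting from $\mu(x)$, these changes sum to less than $1$.

The iterates converge to some $\Lambda\in\h$ with $\|\Lambda-N\|_F\le\gamma/16$, so $\alpha(\Lambda)>0$ for all $\alpha>0$. The norms of the matrices $\Omega$ are summable. By \eqref{eq:equiv}, $\Lambda=\mu(x')$, where $x'$ is the limit of the rotated vectors. Thus $\Lambda\in\widehat\Delta$.

Accuracy $2^{-b}$ requires $O(b)$ iterations. For $\|M\|_F\le3$, the map $M\mapsto M^+$ is Lipschitz in the Frobenius norm with constant $1+6/\gamma$. It therefore suffices to evaluate each iteration to $O(b\log(1/\gamma))$ bits of accuracy.
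\end{proof}

\section{Algorithmic Framework}\label{sec:alg}
In this section $N$ and $Z$ are rational.

\subsection{Descent Steps for the Penalty Problem}
The usual gradient and negative curvature steps, taken in the norm $\|\cdot\|_Z$, give a decrease that is independent of $Z$.

\begin{lemma}\label{lem:descent}
There is $\delta>0$, depending only on $\gamma$ and satisfying $1/\delta\lesssim1$, with the following property. Given a rational $x$ with $\|x\|_Z\le R$, one can test in polynomial time whether $x$ is $\varepsilon$-stationary. If it is not, one can compute in polynomial time a point $x^+$ with
\[
f_Z(x^+)\le f_Z(x)-\delta,\qquad\|x^+\|_Z\le2R,\qquad|\ell_Z(x^+)-\ell_Z(x)|\le1 .
\]
The entries of $x^+$ have $O(\log(1/\gamma)+\log(2+\|Z\|_F))$ bits.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:norm} and $\|N\|_Z=\|N\|_F\le1$, the first three derivatives of $f_Z$ on the ball $\|x\|_Z\le2R$ are bounded by $L=32\beta R^3$, as multilinear forms in $\|\cdot\|_Z$. Put $t=\varepsilon/(16L)$.

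The number $\|\nabla f_Z(x)\|_*^2$ is rational. If it exceeds $\varepsilon^2$, let $h$ be a positive rational multiple of $-\Diag(\omega_a)^{-1}\nabla f_Z(x)$ with $\frac12\le\|h\|_Z\le1$. Then
\[
f_Z(x+th)\le f_Z(x)-t\varepsilon/2+Lt^2/2 .
\]
Otherwise, apply symmetric Gaussian elimination to the rational matrix $\nabla^2f_Z(x)+\varepsilon\Diag(\omega_a)$. This either shows that it is positive semidefinite, so that $x$ is $\varepsilon$-stationary, or finds a rational $h$ on which its quadratic form is negative. Scale $h$ so that $\frac12\le\|h\|_Z\le1$ and $\nabla f_Z(x)\tp h\le0$. Then
\[
f_Z(x+th)\le f_Z(x)-t^2\varepsilon/8+Lt^3/6 .
\]
In both cases the decrease is at least $t^2\varepsilon/16$.

Obtain $x^+$ by rounding $x+th$ to a dyadic grid, with error at most $t^3/2$ in $\|\cdot\|_Z$. The stated number of bits suffices for this, and the decrease is still at least $\delta=t^2\varepsilon/32$. Since $\|x^+-x\|_Z\le2t$, we have $\|x^+\|_Z\le2R$, and $\ell_Z$ changes by at most $4Rt+4t^2\le1$.
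\end{proof}

The iterates may leave the ball $\|x\|_Z\le R$, because positive and negative contributions to $x\tp Zx$ can cancel. In that case one explicit step makes the trace term negative.

\begin{lemma}\label{lem:escape}
Suppose that $R<\|x\|_Z\le2R$, $\|C(x)\|_Z\le\gamma/64$ and $\ell_Z(x)\le3$. Let $\tau=2^{-25}\gamma^2$ and
\[
x^-_a=(1-\tau\operatorname{sgn}z_a)\,x_a .
\]
Then $\|C(x^-)\|_Z\le\gamma/32$ and $\ell_Z(x^-)\le-1$.
\end{lemma}

\begin{proof}
Since $\gamma\le1/m$, we have $\|x\|_2^2=1+\tr C(x)\le2$. Write $x^-=x-\tau u$, where $|u_a|\le|x_a|$. By the second bound in Lemma~\ref{lem:norm}(ii), each of $\Pi(xu\tp)$, $\Pi(ux\tp)$ and $\Pi(uu\tp)$ has norm at most $6R$. Thus
\[
\|C(x^-)-C(x)\|_Z\le18\tau R\le\gamma/64 .
\]
As $\tau R^2=8$, we also have
\[
\ell_Z(x^-)-\ell_Z(x)\le-\tau\sum_a|z_a|x_a^2\le-\tau(R^2-2)\le-7 .\qedhere
\]
\end{proof}

\subsection{Restarting with a Doubled Trace Term}
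A fixed starting point may have exponentially large norm $\|x\|_Z$. Algorithm~\ref{alg} avoids this by starting without a trace term and then increasing it geometrically.

\begin{algorithm}[ht]
\caption{Weighted penalty method with restarts}\label{alg}
\begin{algorithmic}[1]
\Require Rational $N,Z\in\h$, the parameters \eqref{eq:param}, and $\varepsilon=\gamma^{c_0}$.
\State Let $J\ge0$ be the least integer with $2^{-J}\|Z\|_F\le\frac12$. Set $x:=0$.
\For{$j=0,1,\dots,J+1$}
  \State Set $T:=0$ if $j=0$, and $T:=2^{j-1-J}Z$ otherwise.
  \Loop
    \State \textbf{if} $\|x\|_T>R$ \textbf{then return} $\mathrm{RR}(x^-)$, with $x^-$ from Lemma~\ref{lem:escape}.\label{line:a}
    \State \textbf{if} $\ell_T(x)\le-1$ \textbf{then return} $\mathrm{RR}(x)$.\label{line:b}
    \State \textbf{if} $f_T(x)\le1$ \textbf{then} leave the inner loop.
    \State \textbf{if} $x$ is $\varepsilon$-stationary for $f_T$ \textbf{then return} $S:=T+\beta\,C(x)_\dg$.\label{line:c}
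    \State Replace $x$ by the point $x^+$ of Lemma~\ref{lem:descent}, applied to $f_T$.
  \EndLoop
\EndFor
\State \textbf{return} $\mathrm{RR}(x)$.\label{line:d}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
Algorithm~\ref{alg} returns either a certificate for $N$, or a point $\Lambda\in\widehat\Delta$ with
\[
\|\Lambda-N\|_F\le1,\qquad\inner{Z,\Lambda-N}\le2 .
\]
The number of descent steps is $\lesssim\log(2+\|Z\|_F)$. Including the evaluation of $\Lambda$ to accuracy $2^{-b}$, the running time is polynomial in $b$, $1/\gamma$ and the lengths of $\g$, $N$ and $Z$.
\end{theorem}

\begin{proof}
During stage $j=0$ we have $f_0(x)\le f_0(0)\le\beta/2$. Hence $\|C(x)\|_F\le1$ and $\|x\|_2^2\le1+\sqrt m<R^2$. The iterates are admissible, and lines \ref{line:a} and \ref{line:b} do not stop the algorithm.

For $j\ge1$, we claim that at the start of every pass through the inner loop,
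\begin{equation}\label{eq:inv}
\|x\|_T\le2R,\qquad\ell_T(x)\ge-2,\qquad f_T(x)\le3 .
\end{equation}
From one stage to the next, every $\omega_a$ and $\omega_{ab}$ at most doubles. Each completed stage ends with $\|x\|_T\le R$, so the first inequality holds when the next stage begins.

Stage $0$ ends with $\frac\beta2\|C(x)\|_F^2\le1$. At the start of stage $1$, the penalty term is therefore at most $2$, and $|\ell_T(x)|\le\frac12$. Every later completed stage ends with $\ell_T(x)>-1$ and $f_T(x)\le1$. It follows that $\ell_{2T}(x)>-2$ and $f_{2T}(x)\le2f_T(x)\le2$. Within a stage, a descent step is taken only if $\|x\|_T\le R$ and $\ell_T(x)>-1$, so Lemma~\ref{lem:descent} preserves \eqref{eq:inv}. This proves the claim.

By \eqref{eq:inv}, $\|C(x)\|_T\le\sqrt{10/\beta}\le\gamma/64$ and $\ell_T(x)\le3$. Thus all iterates are admissible. In line \ref{line:c} we have $f_T(x)>1$, and the output is a certificate by Theorem~\ref{thm:exact}. In lines \ref{line:a} and \ref{line:b}, Lemma~\ref{lem:escape} and Proposition~\ref{prop:rr} give $\inner{T,\Lambda-N}\le0$. The same holds for $Z$, which is a positive multiple of $T$. In line \ref{line:d} we have $T=Z$ and $\ell_Z(x)\le f_Z(x)\le1$, so $\inner{Z,\Lambda-N}\le2$.

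Every stage starts with $f_T(x)\le\beta/2$ and takes steps only while $f_T(x)>1$. It therefore takes at most $\beta/\delta$ steps. The bit lengths of the iterates are bounded by Lemma~\ref{lem:descent}.
\end{proof}

\subsection{Trace Term Adjustment}
It remains to choose $Z$. We use the central-cut ellipsoid method in the following form \cite[Theorem 3.2.1]{GLS}. Let $\mathcal B$ be a closed convex subset, possibly empty, of the ball of radius $2$ about the origin in $\R^m$. Suppose that every rational query $y$ is answered by a nonzero rational vector $\tilde g$ with $(y'-y)\tp\tilde g\ge0$ for all $y'\in\mathcal B$. Then, for any rational $\eta>0$, the method finds an ellipsoid of volume at most $\eta$ that contains $\mathcal B$. The number and lengths of its queries are polynomial in $m$ and the length of $\eta$, and its other work is polynomial as well.

\begin{proposition}\label{prop:outer}
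Given an integer $b\ge1$, one can either compute a certificate for $N$ or conclude that $\dist(N,\widehat\Delta)<2^{-b}$. The running time is polynomial in $b$, $1/\gamma$ and the input length.
\end{proposition}

\begin{proof}
Put $\sigma=2^{-b}$. The cone $\widehat\Delta$ is closed and convex. If $\dist(N,\widehat\Delta)\ge\sigma$, there is therefore a unit vector $y_*\in\R^m$ with
\[
\inner{\Diag(y_*),\Lambda-N}\ge\sigma\qquad\text{for all }\Lambda\in\widehat\Delta .
\]
In this case let $\mathcal B$ be the closed ball of radius $\sigma/2$ about $y_*$. Otherwise let $\mathcal B$ be empty.

For a query $y$, run Algorithm~\ref{alg} with $Z=16\sigma^{-1}\Pi(\Diag y)$. If it returns a certificate, we stop. Otherwise, let $g$ be the diagonal of $\Lambda-N$. Then
\[
\|g\|_2\le1,\qquad y\tp g\le\sigma/8,\qquad (y')\tp g\ge\sigma/2\quad\text{for all }y'\in\mathcal B .
\]
Compute a rational $\tilde g$ with $\|\tilde g-g\|_2\le\sigma/(16+8\|y\|_2)$. Then $(y'-y)\tp\tilde g\ge\sigma/4$ on $\mathcal B$. If $\tilde g=0$, this shows that $\mathcal B$ is empty. If not, $\tilde g$ is a valid answer to the query.

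Run the ellipsoid method with $\eta=(\sigma/(2m))^m$, which is smaller than the volume of a ball of radius $\sigma/2$. If no certificate appears, then $\mathcal B$ is empty, and so $\dist(N,\widehat\Delta)<\sigma$. Every $Z$ that occurs has polynomial length, so Theorem~\ref{thm:oracle} gives the time bound.
\end{proof}

\begin{remark}
For rational $N$ under our standing assumptions, this proof and Theorem~\ref{thm:exact} give the following equivalence: $N\notin\Delta$ if and only if some $f_Z$ has an admissible $\varepsilon$-stationary point of value greater than $1$. Neither $\beta$ nor $\varepsilon$ depends on $\dist(N,\Delta)$. This is the sense in which the penalty function is exact.
\end{remark}

\subsection{Cost Analysis and Comparison}\label{sec:cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Suppose that $N\notin\Delta$. Since $\tr N=1$, it has positive distance from $\widehat\Delta$. By Proposition~\ref{prop:outer} with sufficiently large $b$, or directly if $\|N\|_F>1$, a certificate exists. Thus $N\notin\conv\{w_a:a\in U\}$ for some spanning set $U$.

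All weights have trace one. Hence $N$ also lies outside the cone generated by $\{w_a:a\in U\}$, and this cone contains $\widehat\Delta$. By Cramer's rule, the cone is defined by homogeneous linear inequalities in the diagonal entries, with integer coefficients of absolute value at most $2^\varphi$. Here $\varphi$ is a fixed polynomial in the input length and does not depend on $U$. If $q$ is the common denominator of the entries of $N$, one of these inequalities is violated by at least $1/q$. Therefore
\[
N\notin\Delta\quad\Longrightarrow\quad\dist(N,\widehat\Delta)\ge\frac1{2^\varphi qm}.
\]
Apply Proposition~\ref{prop:outer} with $b=\lceil\varphi+\log_2(qm)\rceil$. It either returns a certificate or proves that $N\in\Delta$.

(ii) Let $\Delta_\gamma$ be the set of $\gamma$-separated points of $\Delta$, and let
\[
\mathcal P=\{H\in\h:\alpha(H)\ge\gamma\text{ for all }\alpha>0\}\ \cap\bigcap_{U\text{ spanning}}\conv\{w_a:a\in U\}.
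\]
Lemma~\ref{lem:span} gives $\Delta_\gamma\subset\mathcal P$. By the proof of (i), every rational point of $\mathcal P$ lies in $\Delta_\gamma$. These points are dense in the rational polytope $\mathcal P$, so $\Delta_\gamma=\mathcal P$. In particular, $\Delta_\gamma$ is defined by rational inequalities that each have polynomial length.

We obtain an exact separation oracle for the feasible set in (ii) by first checking the explicit linear conditions and then applying (i). For a rational polyhedron with a known bound on the length of its defining inequalities, exact separation implies exact linear optimization in oracle-polynomial time \cite[Theorem 6.4.9]{GLS}.
\end{proof}

Table~\ref{tab} compares the result with earlier general methods. The scaling algorithms have a wider scope in two respects: they allow repeated eigenvalues, and they also treat the moment polytope of a single orbit closure.

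\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Method&Targets&Answer&Complexity\\\hline
Certificates \cite{BCMW}&all&exact&$\mathrm{NP}\cap\mathrm{coNP}$\\
Scaling \cite{BFG18,BFG19}&all&within distance $\sigma$&randomized, $\mathrm{poly}(\text{input},1/\sigma)$\\
Theorem~\ref{thm:main}&$\gamma$-separated&exact&deterministic, $\mathrm{poly}(\text{input},1/\gamma)$\\\hline
\end{tabular}
\caption{Membership in the moment polytope of a representation.}\label{tab}
\end{table}

\section{Applications}\label{sec:app}

\subsection{Quantum Marginals}
The \emph{marginals} $\rho_1,\dots,\rho_k$ of a tensor $x\in\C^{n_1}\otimes\dots\otimes\C^{n_k}$ are the partial traces of $xx^*$ onto the factors.

\begin{corollary}\label{cor:qmp}
Let $\nu^{(j)}\in\mathbb Q^{n_j}$, $1\le j\le k$, be probability vectors with $\nu^{(j)}_i-\nu^{(j)}_{i+1}\ge\theta>0$ for all $i,j$. One can decide deterministically whether some unit tensor has marginals with these spectra, in time polynomial in $n_1\cdots n_k$, the input length and $1/\theta$.
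\end{corollary}

\begin{proof}
Put $m=n_1\cdots n_k$, and let $B^{[j]}$ denote the matrix $B$ acting on the $j$-th factor. The real matrices $B^{[j]}$ span a space $\g$ that satisfies Assumption~\ref{ass}. Taking inner products with these matrices shows that, for a unit tensor,
\[
\mu(x)=\sum_{j=1}^k\frac{n_j}m\,\rho_j^{[j]}-\frac{k-1}m\,I .
\]
Define $N$ by substituting $\Diag(\nu^{(j)})$ for $\rho_j$. The required tensor exists if and only if $N\in\Delta$. The positive roots take the values $\frac{n_j}m(\nu^{(j)}_i-\nu^{(j)}_{l})$, $i<l$, at $N$. Thus $N$ is $\theta/m$-separated, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

Zero eigenvalues can be deleted beforehand, so the gap condition is needed only between nonzero ones. For $k=3$, normalized partitions are feasible spectra exactly when some common multiple of the partitions has a positive Kronecker coefficient \cite{Klyachko,CHM}. Corollary~\ref{cor:qmp} therefore decides this asymptotic positivity in polynomial time for partitions written in binary, provided that consecutive parts differ by an inverse-polynomial fraction of their total.

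\begin{remark}
Separation does not keep a target away from the boundary. For $n\times n\times n$ tensors, every triple $(\nu,\nu,\nu)$ is realized by a diagonal tensor. On the other hand, every feasible triple satisfies $\nu_1^{(1)}\ge\nu_1^{(2)}+\nu_1^{(3)}-1$. Both feasible triples and triples violating this inequality can be chosen with gaps of order $n^{-2}$. The segment between them crosses the boundary and has gaps of at least that order.
\end{remark}

\subsection{The Constrained Problem}

\begin{corollary}
Let $N$ be as in Theorem~\ref{thm:main}(i), and let $A$ be a rational diagonal matrix that commutes with $\g$. One can decide feasibility of \eqref{cop} and compute its exact optimal value, in time polynomial in the input length and $1/\gamma$.
\end{corollary}

\begin{proof}
The diagonal matrix $A'=A-\Pi A$ is orthogonal to $\g$. It commutes with $\g$, because $\Pi$ commutes with $\ad_E$ for $E\in\g$. The space $\tilde\g=\g+\R A'$ satisfies Assumption~\ref{ass} and has the same root spaces as $\g$. Its moment map $\tilde\mu$ satisfies
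\[
\tilde\mu(x)\in\mu(x)+\R A',\qquad x^*Ax=\inner{A,\tilde\mu(x)}.
\]
Thus \eqref{cop} minimizes $\inner{A,\cdot}$ over the points of the moment polytope of $\tilde\g$ that lie in $N+\R A'$. All roots vanish at $A'$, so these points are $\gamma$-separated. Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\section{Conclusion}\label{sec:con}
For symplectic eigenvalues, a finite quadratic penalty yields exact spectral information. We have shown that a weighted penalty does the same for moment map equations with separated targets, where no normal form is available. Its smoothness and the accuracy required of its stationary points are independent of the trace term. Under Assumption~\ref{ass}, this gives exact polynomial-time membership, separation and linear optimization for targets with inverse-polynomial gaps. The result concerns complexity: the exponents have not been optimized, and we report no numerical experiments.

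Two questions remain open. The first is to remove the dependence on $1/\gamma$, and in particular to treat targets with repeated eigenvalues, such as uniform marginals or the matrix $J_p$ in \eqref{eq:tpm}. Both Theorem~\ref{thm:exact} and Proposition~\ref{prop:rr} divide by the gaps, so our proof does not place the unrestricted membership problem in $\mathrm P$. The second concerns solutions. When $N\in\Delta$, the algorithm proves that $\mu(x)=N$ is solvable, but it does not construct a solution to accuracy $2^{-b}$ in time polynomial in $b$.

\begin{thebibliography}{99}\small
\bibitem{BCMW} P. B\"urgisser, M. Christandl, K. D. Mulmuley, and M. Walter. Membership in moment polytopes is in NP and coNP. \emph{SIAM J. Comput.}, 46:972--991, 2017.
\bibitem{BFG18} P. B\"urgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson. Efficient algorithms for tensor scaling, quantum marginals, and moment polytopes. In \emph{Proc. FOCS}, 2018.
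\bibitem{BFG19} P. B\"urgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson. Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes. In \emph{Proc. FOCS}, 2019. arXiv:1910.12375.
\bibitem{CHM} M. Christandl, A. W. Harrow, and G. Mitchison. Nonzero Kronecker coefficients and what they tell us about spectra. \emph{Comm. Math. Phys.}, 270:575--585, 2007.
\bibitem{DSW} M. L. Do\u{g}an, K. Sakabe, and M. Walter. Convex optimization on moment polytopes: Hadamard mirror descent and efficient algorithms for quantum functionals and other tensor parameters. arXiv:2609.06633, 2026.
\bibitem{FR} C. Franks and P. Reichenbach. Barriers for recent methods in geodesic optimization. In \emph{Proc. CCC}, 2021. arXiv:2102.06652.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
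\bibitem{GS} V. Guillemin and S. Sternberg. Convexity properties of the moment mapping. \emph{Invent. Math.}, 67:491--513, 1982.
\bibitem{Kirwan} F. Kirwan. \emph{Cohomology of Quotients in Symplectic and Algebraic Geometry}. Princeton University Press, 1984.
\bibitem{Klyachko} A. Klyachko. Quantum marginal problem and representations of the symmetric group. arXiv:quant-ph/0409113, 2004.
\bibitem{KT} A. Knutson and T. Tao. The honeycomb model of $GL_n(\C)$ tensor products I: proof of the saturation conjecture. \emph{J. Amer. Math. Soc.}, 12:1055--1090, 1999.
\bibitem{Ness} L. Ness. A stratification of the null cone via the moment map, with an appendix by D. Mumford. \emph{Amer. J. Math.}, 106:1281--1329, 1984.
\bibitem{Ressayre} N. Ressayre. Geometric invariant theory and the generalized eigenvalue problem. \emph{Invent. Math.}, 180:389--441, 2010.
\bibitem{Sjamaar} R. Sjamaar. Convexity properties of the moment mapping re-examined. \emph{Adv. Math.}, 138:46--91, 1998.
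\bibitem{VW} M. Vergne and M. Walter. Inequalities for moment cones of finite-dimensional representations. \emph{J. Symplectic Geom.}, 15:1209--1250, 2017.
\bibitem{WXL} J. Wang, N. Xiao, and X. Liu. Exact quadratic penalty function for symplectic eigenvalue problem. arXiv:2604.19229, 2026.
\bibitem{WYLZ} Z. Wen, C. Yang, X. Liu, and Y. Zhang. Trace-penalty minimization for large-scale eigenspace computation. \emph{J. Sci. Comput.}, 66:1175--1203, 2016.
\end{thebibliography}

\end{document}
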